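# Cascading Contextual Assortment Bandits Beyond Small-Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading contextual assortment bandit, an agent arranges $KM$ of $N$ items in $K$ rows of $M$. It loses the user if no row receives a click. We study how regret depends on the probability $q$ that the *optimal* page loses the user. Small-loss bounds scale as $\sqrt q$, and we show that cascades allow a larger exponent.

For any finite realizable class $\mathcal F$ of multinomial logit weights, with adversarial contexts and no bound on the weights, our algorithm has regret
$$\tilde{\mathcal O}\Big(q^{\,1-\frac1{2K}}\sqrt{\tfrac{N}{KM}\,T\log|\mathcal F|}+\tfrac{N}{KM}\log|\mathcal F|\Big).$$
It uses an online regression oracle and an exact optimization oracle, and it does not know $q$. For $N\ge 2KM$ and $|\mathcal F|\ge N$, the bound is minimax optimal up to logarithms when $M=1$ or $K\ge\ln T$. The improvement depends on the order of the rows: for $K\ge2$ and $N>2KM$, an agent that never shows the most attractive item below the first row cannot beat the $\sqrt q$ rate.

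## 1 Introduction

Choi, Udwani and Oh [7] model a recommendation page as a cascade of assortments. The user reads the rows in order and chooses within each row by a multinomial logit (MNL) rule. The model contains cascading bandits ($M=1$) and assortment bandits with unit rewards ($K=1$). For linear utilities in dimension $d$, they give a regret bound of $\tilde{\mathcal O}(d\sqrt T)$ whose leading term has no polynomial dependence on $K$ or $M$.

One step of their algorithm suggests that more is possible. The order of the rows affects what the agent observes but not its reward, so they move an uncertain row to the top at no cost. This should matter most when the best page rarely loses a user. In an ordinary bandit, rare losses mean rare information, and the best regret scales with the square root of the loss probability $q$ [10]. In a cascade, each row can fail often even though the page almost never does. This leads to our question:

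*How small is the regret when the best page rarely fails, and how much of the gain comes from the freedom to order the rows?*

There are two difficulties. First, (i) **the agent must compare pages more accurately than it can evaluate them**. In general, $T$ observations determine a failure probability $q$ only to within $\sqrt{q/T}$, and we want a smaller error than that. Second, (ii) **showing an item does not mean observing it**. A very attractive item hides both the rows below it and the other items in its own row.

**Table 1.** Leading regret terms, without logarithmic factors. The optimal page fails with probability at most $q$, and $\bar p<1$ bounds the probability of skipping an item. Appendix A gives details.

| Algorithm | Model class | Page | Leading term |
|---|---|---|---|
| `UCB-CCA+` [7] | linear utilities | any $K,M$ | $d\sqrt T$ |
| Choi, Lee and Oh [6] | linear utilities | $M=1$ | $\min\{K\bar p^{K-1},1\}\,d\sqrt T$ |
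| Zhang and Luo [17] | general | $K=1$ | $M^2\sqrt{NT\log\lvert\mathcal F\rvert}$ |
| `FastCB` [10] | general | $K=M=1$ | $q^{1/2}\sqrt{NT\log\lvert\mathcal F\rvert}$ |
| `Shuffle-CCA` (Algorithm 1) | general | any $K,M$ | $q^{1-1/(2K)}\sqrt{NT\log\lvert\mathcal F\rvert/(KM)}$ |

We make three contributions.

- We give `Shuffle-CCA`, a reduction to online regression and exact offline optimization. Its regret scales as $q^{1-1/(2K)}$, plus an additive term that is polylogarithmic in $T$ for finite classes (Theorem 4.3). The exponent is $1/2$ for one row, $3/4$ for two, and tends to $1$. No curvature constant $\kappa$ appears in any term.
- For $N\ge2KM$, we prove a lower bound that matches both terms up to logarithms when $M=1$ or $K\ge\ln T$ (Theorem 5.1). In the remaining cases, the gap is at most a further factor $q^{-1/(2K)}$.
- For $K\ge2$ and $N>2KM$, we prove that showing the best item first forces the exponent back to $1/2$ (Theorem 5.2). Reordering is therefore worth a polynomial factor in $1/q$.

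## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $v(A)=\sum_{i\in A}v_i$. We assume $N\ge KM$ and set
$$L=KM,\qquad \Gamma=N/L,\qquad \ell=\ln(21NT)\ge3 .$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. The squared Hellinger distance is $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. We use two standard facts: it is at least $(\sqrt{P(E)}-\sqrt{P'(E)})^2$ for every event $E$, and it is subadditive over product distributions.

### 2.2 Cascading Contextual Assortment Bandit Problem

A cascade $S=(A_1,\dots,A_K)$ consists of pairwise disjoint rows $A_k\subseteq[N]$, each with exactly $M$ items. Under weights $v\in(0,\infty)^N$, a user who reaches row $A$ clicks $i\in A$ with probability $v_i/(1+v(A))$ and stops. Otherwise the user moves to the next row. The agent observes which item was clicked, if any. We write $P_{S,v}$ for the law of this outcome.

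The *failure probability* of $S$, its negative logarithm, and the optimal value of the latter are
$$Q(S,v)=\prod_{A\in S}\frac1{1+v(A)},\qquad \Phi(S,v)=\sum_{A\in S}\ln(1+v(A)),\qquad \Phi^*(v)=\max_S\Phi(S,v).$$
None of these depends on the order of the rows.

In round $t$ the agent sees a context $x_t$, which may depend on the past, and shows a cascade $S_t$. The weights are $v_t=f^*(x_t)$ for an unknown $f^*$ in a known class $\mathcal F$. With $q_t=\min_SQ(S,v_t)$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(Q(S_t,v_t)-q_t\big).$$
This is the click regret of [7] with approximation factor $\alpha=1$.

### 2.3 Optimization and Regression Oracles

The optimization oracle $\mathbb O(v)$ returns a maximizer of $\Phi(\cdot,v)$. If $K=1$ or $M=1$, it just selects the $L$ heaviest items. In general the problem is NP-hard [7].

The regression oracle sees the past and $x_t$, and outputs a distribution $\nu_t$ on $(0,\infty)^N$, possibly a point mass. Its error is
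$$h_t=\mathbb E_t\,H^2(P_{S_t,f},P_{S_t,v_t}).$$
Here $\mathbb E_t$ conditions on the past, $x_t$ and $\nu_t$, and $f\sim\nu_t$ is drawn independently of $S_t$.

### 2.4 Limits of Standard Optimism

The usual analysis of optimism bounds regret by the error in the estimated value of the displayed page. Suppose one item has weight about $1/q$. Its weight is hard to estimate, and the resulting error is of order $\sqrt{q/T}$.

However, every good page contains this item, so most of the error cancels when two pages are compared. Our algorithm identifies such items and applies optimism only to the others. The cancellation is not exact, because these items share their rows with lighter ones.

## 3 Algorithm: `Shuffle-CCA`

We describe one round and drop the index $t$.

### 3.1 Median Estimates and Heavy Items

Let $\hat v_i$ be an approximate median of $f_i$ under $\nu$, meaning that $\nu(f_i\le\hat v_i)\ge\frac13$ and $\nu(f_i\ge\hat v_i)\ge\frac13$. Define
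$$\hat S=\mathbb O(\hat v),\qquad \hat q=Q(\hat S,\hat v),\qquad \tau=1+\min_{A\in\hat S}\hat v(A),\qquad U=\{i:\hat v_i>100\tau\}.\tag{1}$$
Note that $\tau^K\le1/\hat q$. We call the items of $U$ *heavy*. A row is heavy if it contains a heavy item.

### 3.2 Probes

Probes detect items whose weights are badly underestimated. Let $k_0=\max\{1,\lfloor K/\ell\rfloor\}$, and call the $k_0$ lightest rows of $\hat S$ the *test rows*. Form two kinds of blocks:

- For each heavy row $A$ of $\hat S$, the set $A\setminus U$ is a block.
- The items outside $\hat S$ are split into $\lceil (N-L)/(k_0M)\rceil$ blocks of size at most $k_0M$.

For each block, exchange its items with equally many items of the test rows. The resulting cascades, together with $\hat S$ itself, are the *probes*.

### 3.3 Simulated Optimism and Shuffling

Small errors are handled by simulating an optimistic algorithm at the current context, an idea of Xu and Zeevi [16]. The simulation uses no feedback. Each item's bonus shrinks as it accumulates simulated exposure, and exposure in a heavy row counts for little. The rows of the selected cascade are then shuffled, which takes the place of the exposure swap of [7].

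**Algorithm 1** `Shuffle-CCA`

**Input:** horizon $T$ and regression bound $\mathcal E$. Set $\Omega=0$. In each round:

1. Obtain $\nu$ and compute $\hat v$ and the quantities in (1).
2. If $\hat q<1/T$, set $S=\hat S$ and go to step 6.
3. Set $\Omega\leftarrow\Omega+\hat q^2\tau$, then $\gamma=\sqrt{\ell\Gamma\Omega/\mathcal E}$ and $J=\lceil\gamma/(\hat q\tau)\rceil$. Set $n_i=0$ for all $i$.
4. For $j=1,\dots,J$:
   - Set $u_i^j=\hat v_i$ for $i\in U$, and $u_i^j=\hat v_i\big(1+\frac1{\ell+n_i}\big)$ for $i\notin U$.
   - Set $S^j=\mathbb O(u^j)$.
   - For each row $A\in S^j$ and each $i\in A$, add $\tau/(1+\hat v(A))$ to $n_i$.
5. Give mass $1$ to each $S^j$ and mass $\ell\hat q/Q(S',\hat v)$ to each probe $S'$. Draw $S$ with probability proportional to mass.
6. Show the rows of $S$ in uniformly random order. Pass the displayed cascade and the outcome to the regression oracle.

Each round makes $\mathrm{poly}(N,T)$ calls to $\mathbb O$.

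## 4 Regret Analysis of `Shuffle-CCA`

### 4.1 Regularity Condition

**Assumption 4.1.** There is a known $\mathcal E\ge1$ such that $\sum_{t\le T}h_t\le\mathcal E$ with probability at least $1-1/T$.

**Lemma 4.2.** *If $f^*\in\mathcal F$, there is a regression oracle satisfying Assumption 4.1 with*

*(a) $\mathcal E=1+2\ln(|\mathcal F|T)$ when $\mathcal F$ is finite;*

*(b) $\mathcal E=1+2\ln T+2d\ln(2B(K+1)T)$ when $v_{ti}=\exp(x_{ti}^\top\theta^*)$, with $x_{ti}\in\mathbb R^d$, $\|x_{ti}\|_2\le1$, $\|\theta^*\|_2\le B$ and $B\ge1$ known.*

**Discussion of the assumption.** We need no bound on the weights or on the curvature of the choice model. An upper bound on the weights can nevertheless improve the regret. Let $v_{\max}\in(0,\infty]$ be such that every $\nu_t$ is supported on vectors with entries at most $v_{\max}$. The algorithm does not use this number. Define
$$\omega(q)=q^2\min\{q^{-1/K},\,1+Mv_{\max}\}\le q^{2-1/K}.$$

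### 4.2 Regret Bound of `Shuffle-CCA`

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $\mathbb O$ is exact. Let $\mathcal C=\ell^3\mathcal E\,N/(KM)$. Then `Shuffle-CCA` satisfies*
$$\mathcal R(T)\lesssim\sqrt{\mathcal C\;\mathbb E\sum_{t=1}^T\omega(q_t)}+\mathcal C .$$

**Discussion of Theorem 4.3.** If $q_t\le q$ in all rounds, Lemma 4.2(a) gives the bound in the abstract. The condition concerns only the optimal page, and other pages may fail almost surely.

The regret is $\mathcal O(\mathcal C)$ as long as $T\le\mathcal C/q^{2-1/K}$. By that time the optimal policy itself may have lost $\mathcal C/q^{1-1/K}$ users. A small-loss bound guarantees regret $\mathcal O(\mathcal C)$ only until the optimal policy has lost about $\mathcal C$ users.

Taking $q=1$ gives a worst-case bound that decreases as $1/\sqrt{KM}$. For linear utilities, $\log|\mathcal F|$ is replaced by $d$, and the norm bound $B$ enters only through a logarithm. In the setting of [7], where $v_{\max}=e$, the leading term is at most $\tilde{\mathcal O}(q\sqrt{dNT/K})$.

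### 4.3 Proof Outline

Fix a round with true weights $v$. Let $h(S)$ be the mean of $H^2(P_{S,f},P_{S,v})$ over $f\sim\nu$ and a uniformly random order of the rows of $S$. Thus $h_t$ is the mean of $h(S)$ over the algorithm's choice of $S$. Put $d_i=(\sqrt{v_i}-\sqrt{\hat v_i})^2$ and define
$$D_A=\max_{Z\subseteq A}\frac{d(Z)}{(1+\hat v(Z))(1+v(A))},\qquad D(S)=\sum_{A\in S}D_A,\qquad I(S)=\min\{D(S),\ell\}.\tag{2}$$
The maximum over $Z$ lets us measure the light items of a heavy row separately from its heavy item.

The first step shows that, up to a logarithm, a shuffled cascade is informative about all its rows at once.

**Lemma 4.4 (Shuffling).** *If $\min\{\Phi(S,v),\Phi(S,\hat v)\}\le\ell$, then $I(S)\lesssim\ell\,h(S)$.*

The second step bounds the regret $r_t=\mathbb E_t[Q(S_t,v_t)]-q_t$ of one round.

**Proposition 4.5.** *In a round with $\hat q\ge1/T$,*
$$r_t\lesssim\frac{\ell^2\Gamma\,\hat q^2\tau}{\gamma}+(1+\gamma)\,\ell h_t .$$

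The proof works with $\Phi$, so it controls relative errors in the failure probability. Once the heavy items are cancelled, the remaining items of each row weigh $\mathcal O(\tau)$ in total. A relative error $\varepsilon$ then produces information of order $\varepsilon^2/\tau$, up to logarithms, and costs $\hat q\varepsilon$. Balancing the two gives the factor $\hat q^2\tau\le\hat q^{2-1/K}$. Summing over rounds and replacing $\hat q$ by $q_t$ proves the theorem. Appendix B contains the full proofs.

## 5 Lower Bounds and the Value of Reordering

In both theorems below, $b,T\ge1$ are integers, and the class $\mathcal F$ has at most $N^b$ elements. Thus $b$ plays the role of $\log|\mathcal F|/\log N$.

**Theorem 5.1.** *Let $N\ge2KM$ and $0<q\le1/2$. Put $\underline\omega=q^{2-1/K}$ if $M=1$, and $\underline\omega=q^2$ otherwise. There are a class $\mathcal F$ and a fixed context sequence, with $q_t\le q$ for all $t$ and all $f^*\in\mathcal F$, such that every agent has, for some $f^*\in\mathcal F$,*
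$$\mathcal R(T)\gtrsim\min\Big\{T,\ \sqrt{\underline\omega\,\Gamma bT}+\Gamma b\Big\}.$$

**Discussion of Theorem 5.1.** For $M=1$, this matches Theorem 4.3 (capped at $T$) up to logarithms, for every $K$ and $q$. The same holds for every $M$ when $K\ge\ln T$. Indeed, $q^{-1/K}\le e$ if $q\ge1/T$, and otherwise the additive term dominates the upper bound.

Now consider a class in which item 1 is the heaviest item under every $f\in\mathcal F$ and every context. Call an agent *best-first* if it places item 1 in the first row whenever it shows that item. The agent is otherwise unrestricted, and it may omit item 1.

**Theorem 5.2.** *Let $K\ge2$, $N>2KM$ and $0<q\le1/10$. There are such a class $\mathcal F$ and a fixed context sequence, with $q_t\le q$ for all $t$ and all $f^*\in\mathcal F$, such that every best-first agent has, for some $f^*\in\mathcal F$,*
$$\mathcal R(T)\gtrsim\min\{qT,\ \sqrt{q\,\Gamma bT}\}.$$

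**Discussion of Theorem 5.2.** Over long horizons, `Shuffle-CCA` beats every best-first agent on this class by a factor $q^{-(K-1)/(2K)}$, up to logarithms. Appendix C proves both theorems.

## A More Discussion of Related Work

**Ordering.** Kveton et al. [12] observed in experiments that listing the chosen items from worst to best lowers regret, which their analysis did not explain. Combes et al. [8] obtained asymptotically optimal gap-dependent regret without contexts. When rewards do not depend on position, their algorithm explores in the first slot. That idea and the exposure swap of [7] are the closest precedents for our use of ordering.

**Cascade length.** Vial et al. [15] determined the minimax regret of non-contextual cascading bandits up to logarithms. Choi, Lee and Oh [6] showed that regret decays with $K$ for linear utilities and $M=1$. Their bound is stated through per-item skip probabilities, whereas ours depends only on the optimal page. The bounds of [6, 7, 13] do not depend on $N$, so they can be better for very large catalogs with linear utilities. Cao and Sun [4] studied an earlier bandit model with sequential MNL choices.

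**General function classes.** For $K=M=1$, Theorem 4.3 recovers the small-loss rate of Foster and Krishnamurthy [10] up to logarithms. Zhang and Luo [17] treat a single assortment with weights at most one and allow non-uniform rewards. The entry in Table 1 is their bound for i.i.d. contexts. Qin and Zhang [14] treat additive rewards when every selected item is observed.

**Borrowed techniques.** Charging regret to regression error follows [9, 11]. Simulated counts come from [16], and the probe masses are a variant of inverse-gap weighting [1, 10]. Lemma 4.2 is the standard tempered-posterior argument [18]. Lemma B.2(b) is an envy-freeness property of the kind known for Nash welfare [5]. The lower bounds use the testing argument of [3] and the independent contexts of [2].

## B Proof of Theorem 4.3

### B.1 Regression

*Proof of Lemma 4.2.* Let $\pi$ be uniform on $\mathcal F$ in case (a), and on the parameter ball in case (b). Writing $y_s$ for the outcome of round $s$, set
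$$w_t(f)=\prod_{s\le t}\sqrt{\frac{P_{S_s,f(x_s)}(y_s)}{P_{S_s,v_s}(y_s)}},\qquad W_t=\int w_t\,d\pi .$$
Let $\nu_t$ be the law of $f(x_t)$ when $f$ has density $w_{t-1}/W_{t-1}$ with respect to $\pi$. The unknown denominators cancel in this density.

Since $\mathbb E_t[W_t/W_{t-1}]=1-h_t/2$, the process $W_t\exp(\frac12\sum_{s\le t}h_s)$ is a supermartingale starting at 1. By Markov's inequality, $\sum_th_t\le2\ln T-2\ln W_T$ with probability at least $1-1/T$.

In case (a), $W_T\ge1/|\mathcal F|$. In case (b), each log-likelihood is $(K+1)$-Lipschitz in $\theta$. So every $\theta$ within $\delta=1/((K+1)T)$ of $\theta^*$ has $w_T\ge e^{-1/2}$. These points include a copy of the parameter ball shrunk towards $\theta^*$ by the factor $\delta/(2B)$. Hence $W_T\ge e^{-1/2}(\delta/2B)^d$. ∎

### B.2 Information in a Shuffled Cascade

For a row $A$, write $a_A=1/(1+v(A))$ and $p_A=1-a_A$. Define $\hat a_A$ and $\hat p_A$ in the same way from $\hat v$. We often use $\sum_{A\in S}p_A\le\Phi(S,v)$ and $\sum_{A\in S}\hat p_A\le\Phi(S,\hat v)$, as well as $v_i\le2\hat v_i+2d_i$ and $\hat v_i\le2v_i+2d_i$.

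**Lemma B.1.** *For every row $A$ and cascade $S$,*
$$a_A\le2\hat a_A+4D_A,\qquad \hat a_A\le2a_A+4D_A,\qquad p_A\le4\hat p_A+4D_A,$$
$$Q(S,v)\le2Q(S,\hat v)+4I(S),\qquad Q(S,\hat v)\le2Q(S,v)+4I(S).$$

*Proof.* Write $v(A)=\tan^2\phi$ and $\hat v(A)=\tan^2\hat\phi$ with $\phi,\hat\phi\in(0,\pi/2)$. Take $Z=A$ in (2) and apply the triangle inequality:
$$D_A\ge a_A\hat a_A\big(\sqrt{v(A)}-\sqrt{\hat v(A)}\big)^2=\sin^2(\phi-\hat\phi)\ge1-\cos(\phi-\hat\phi).$$
The right side is half the squared Hellinger distance between Bernoulli laws with means $a_A$ and $\hat a_A$. Hence $(\sqrt{a_A}-\sqrt{\hat a_A})^2\le2D_A$. Subadditivity gives
$$\big(\sqrt{Q(S,v)}-\sqrt{Q(S,\hat v)}\big)^2\le\min\{1,2D(S)\}\le2I(S).$$
These imply all the claims except the one about $p_A$.

If $\hat v(A)\ge1$, then $p_A\le2\hat p_A$. Otherwise $p_A=a_Av(A)\le2\hat v(A)+2a_Ad(A)\le4\hat p_A+4D_A$. ∎

*Proof of Lemma 4.4.* For a weight vector $f$, let $H_A^2(f)$ be the squared Hellinger distance between the single-row choice laws on $A$ under $f$ and under $v$. Put $X_f=\sum_{A\in S}H_A^2(f)$ and $\Lambda=1+\sum_{A\in S}p_A$.

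*Step 1: random order.* Let $\xi_A=1-\sqrt{a_A/(1+f(A))}$. For a fixed order, expanding the Hellinger affinity row by row gives
$$H^2(P_{S,f},P_{S,v})=\sum_{k=1}^KH^2_{A_k}(f)\prod_{l<k}(1-\xi_{A_l}).$$
The number $\xi_A$ is at most the larger of the two click probabilities of row $A$. Hence $\xi_A\le2p_A+2H_A^2(f)$.

Mark each row $A$ independently with probability $\xi_A$. The product above is the probability that no earlier row is marked. If $m$ other rows are marked, a given row precedes all of them with probability $1/(1+m)$. By Jensen's inequality, the product belonging to a given row therefore has mean at least $1/(1+\sum_A\xi_A)$ over the random order. Consequently,
$$h(S)\ge\mathbb E_f\frac{X_f}{2\Lambda+2X_f}\ge\frac14\,\mathbb E_f\min\{1,X_f/\Lambda\}.\tag{3}$$

*Step 2: medians.* Fix a row $A$ and let $s=\sqrt{(1+v(A))/(1+f(A))}$. Then
$$(1+v(A))H_A^2(f)=(1-s)^2+\sum_{i\in A}(\sqrt{v_i}-s\sqrt{f_i})^2 .$$
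Let $E_i$ be the event that $\hat v_i$ lies between $v_i$ and $f_i$. It has $\nu$-probability at least $1/3$. On $E_i$, the number $s\sqrt{f_i}-s\sqrt{\hat v_i}$ is zero or has the sign of $\sqrt{\hat v_i}-\sqrt{v_i}$, unless $d_i=0$. In all cases,
$$\sqrt{d_i}\le|\sqrt{v_i}-s\sqrt{f_i}|+|1-s|\sqrt{\hat v_i}.$$
So for every $Z\subseteq A$,
$$\sum_{i\in Z}d_i\mathbf 1_{E_i}\le2(1+\hat v(Z))(1+v(A))H_A^2(f).\tag{4}$$

If $\nu(X_f>\Lambda)\ge1/6$, then (3) gives $h(S)\gtrsim1$. Otherwise each event $E_i\cap\{X_f\le\Lambda\}$ has probability at least $1/6$. Integrating (4) over $\{X_f\le\Lambda\}$, maximizing over $Z$ and summing over rows gives $D(S)\le12\,\mathbb E_f[X_f\mathbf 1\{X_f\le\Lambda\}]$. In both cases (3) yields $h(S)\gtrsim\min\{1,D(S)/\Lambda\}$.

Finally, the hypothesis and Lemma B.1 give $\Lambda\le5\ell+4D(S)$. Therefore $h(S)\gtrsim\min\{1,D(S)/\ell\}=I(S)/\ell$. ∎

### B.3 Structure of Optimal Cascades

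Let $\mu(y)=\max_S\min_{A\in S}y(A)$.

**Lemma B.2.** *Let $S$ be optimal for $y\in(0,\infty)^N$, and let $w$ be the weight of its lightest row.*

*(a) No omitted item is heavier than a displayed item.*

*(b) Every row weighs at most $w$ after its heaviest item is removed.*

*(c) $w\le\mu(y)\le3w$.*

*Proof.* Part (a) holds because $\Phi$ is strictly increasing in the row weights.

Let $i_0$ be the lightest item of a lightest row, so $y_{i_0}\le w/M$. For an item $i$ in another row $A$,
$$y_i>y_{i_0}\quad\Longrightarrow\quad y_i-y_{i_0}\ge y(A)-w.\tag{5}$$
Otherwise, exchanging $i$ and $i_0$ would bring the two row weights strictly closer and increase $\Phi$.

If the heaviest item of $A$ is heavier than $i_0$, then (5) gives (b). If it is not, then $y(A)\le My_{i_0}\le w$. For the lightest row itself, (b) is immediate.

For (c), call a row of $S$ large if it weighs more than $2w$, and let $k<K$ be the number of large rows. By (b) and (5), every item of a large row other than its heaviest weighs at most $y_{i_0}$. By (a), so does every omitted item. Any cascade has $K-k$ rows that avoid the heaviest items of the $k$ large rows. In these $K-k$ rows, the items taken from the non-large rows of $S$ weigh at most $2w(K-k)$ in total. The other items weigh at most $M(K-k)y_{i_0}\le w(K-k)$. Hence one of these rows weighs at most $3w$. ∎

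**Lemma B.3.** *Suppose $y_i\ge6\tau$ on $U$ and $y_i\ge\hat v_i$ off $U$. Let $S$ be optimal for $y$.*

*(a) Every row of $S$ satisfies $1+y(A)\ge\tau/3$.*

*(b) If also $y_i\le2\hat v_i$ off $U$, then $S$ shows all of $U$, in distinct rows. Every heavy row has $y(A\setminus U)\le6\tau$, and every row has $1+\hat v(A\setminus U)\le107\tau$.*

*Proof.* Each row of $\hat S$ has $y$-weight at least $\tau-1$. So $\mu(y)\ge\tau-1$, and Lemma B.2(c) gives (a).

For (b), take a cascade attaining $\mu(y)$. One of its rows has $\hat v$-weight at most $\mu(\hat v)\le3(\tau-1)$. That row is not heavy, so its $y$-weight is below $6\tau$. Hence the lightest row of $S$ weighs less than $6\tau$. By Lemma B.2(a) and (b), each item of $U$ is displayed, and every row weighs less than $6\tau$ without its heaviest item. The claims follow, using $\hat v_i\le100\tau$ off $U$. ∎

### B.4 Proof of Proposition 4.5

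Since $\hat q\ge1/T$, every cascade has $\Phi(S,\hat v)\le\ell$, so Lemma 4.4 applies to all cascades. Lemma B.3(b) applies to $\hat v$ and to each $u^j$. In particular $|U|\le\ell$, because each heavy row of $\hat S$ contributes at least 1 to $\Phi(\hat S,\hat v)$.

Write $I_j=I(S^j)$. The total information, weighted by the masses in step 5, is
$$\mathcal I=\sum_{j=1}^JI_j+\sum_{\text{probes }S'}\frac{\ell\hat q}{Q(S',\hat v)}I(S').$$

**Step 1: the probes cover all items outside $U$.** Since $k_0\ge K/(2\ell)$, there are at most $2+\ell+2\ell(\Gamma-1)\le2\ell\Gamma$ probes. We claim that
$$\ell\min\{1,Y\}\lesssim\tau\mathcal I,\qquad\text{where }Y=\frac1\tau\sum_{i\notin U}d_i.\tag{6}$$

The product of $1+\hat v(A)$ over the test rows of $\hat S$ equals $\tau$ if $k_0=1$. If $k_0>1$, it is at most $e^{k_0\ell/K}\le e$. So the product is at most $e\tau$, and no test row is heavy. By Lemma B.2(b), removing a block from a heavy row reduces $1+\hat v(A)$ by at most a factor 2. Hence each test row $A$ of a probe $S'$ satisfies $Q(S',\hat v)\le2e\tau\hat q/(1+\hat v(A))$. The non-heavy rows of $\hat S$ satisfy $1+\hat v(A)\le107\tau$.

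It follows that every item outside $U$ lies in a row $A$ of some probe $S'$ with
$$1+\hat v(A)\le107\,\beta_{S'},\qquad\text{where }\beta_{S'}=\frac{\tau\hat q}{Q(S',\hat v)}\le\tau .$$
For such a row, $1+v(A)\lesssim\tau+d(A)$. Taking $Z=A$ in (2) gives $\min\{1,d(A)/\tau\}\lesssim\beta_{S'}D_A$. A probe with such a row has $\beta_{S'}\gtrsim1$, so $\min\{1,\beta_{S'}D(S')\}\lesssim\beta_{S'}I(S')$. Subadditivity of $\min\{1,\cdot\}$ now gives $\min\{1,Y\}\lesssim\sum_{S'}\beta_{S'}I(S')$, which implies (6).

**Step 2: the bonuses are cheap.** Put $c_j=\sum_{A\in S^j}\hat a_A\big(u^j(A)-\hat v(A)\big)$. We claim that
$$\sum_{j=1}^Jc_j\lesssim\ell^2\Gamma.\tag{7}$$

Let $n_i^j$ be the value of $n_i$ at the start of iteration $j$, and let $e_i^j=n_i^{j+1}-n_i^j$. Lemma B.3(a) and $u^j\le2\hat v$ give $e_i^j\le6\le2\ell$. Therefore
$$\sum_jc_j=\sum_{i\notin U}\frac{\hat v_i}{\tau}\sum_j\frac{e_i^j}{\ell+n_i^j}\le3\ln(1+2J)\sum_{i\notin U}\frac{\hat v_i}\tau .$$
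Since $J\le1+T\sqrt{\ell NT}$, we have $\ln(1+2J)\lesssim\ell$.

A row $A$ of $\hat S$ contributes at most $\min\{107,\hat v(A)\}\lesssim\hat p_A$ to the last sum, so these rows contribute $\mathcal O(\ell)$ in total. By Lemma B.2(a), each omitted item contributes at most $(\tau-1)/(M\tau)\le(\ln\tau)/M\le\ell/L$. This proves (7).

**Step 3: failures of optimism are detected.** We claim that for every $j$,
$$\min\Big\{1,\ \frac1\tau\sum_{i\notin U}(v_i-u_i^j)^+\Big\}\lesssim\tau\mathcal I.\tag{8}$$

For every $u>0$, the AM–GM inequality gives $(v_i-u)(u-\hat v_i)/u\le d_i$. Thus $(v_i-u_i^j)^+\le(1+\ell+n_i^j)d_i$ for $i\notin U$. Let $\bar d_i=\min\{d_i,\hat v_i\}$. If $v_i\le4\hat v_i$, then $d_i=\bar d_i$. Otherwise $v_i\le4d_i$. In both cases,
$$(v_i-u_i^j)^+\le(1+\ell)d_i+n_i^{J+1}\bar d_i.$$
Summing over $i\notin U$ gives
$$\frac1\tau\sum_{i\notin U}(v_i-u_i^j)^+\le(1+\ell)Y+\sum_{j'=1}^J\sum_{A\in S^{j'}}\hat a_A\,\bar d(A\setminus U).$$
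For $Z=A\setminus U$, Lemma B.1, definition (2) and Lemma B.3(b) give
$$\hat a_A\bar d(Z)\le2a_Ad(Z)+4D_A\hat v(Z)\lesssim\tau D_A.$$
We also have $\hat a_A\bar d(Z)\le\hat p_A$. So the inner sum is $\lesssim\min\{\tau D(S^{j'}),\ell\}\le\tau I_{j'}$. Together with (6), this proves (8).

**Step 4: the heavy items cancel.** Fix $j$, and write $S=S^j$, $u=u^j$ and $\Delta_j=\Phi^*(v)-\Phi(S,v)$. We claim that
$$\min\{1,\Delta_j\}\lesssim\tau\mathcal I+\sqrt{\tau\ell I_j}+c_j.\tag{9}$$
If $D(S)>1/(1000\tau)$, then $\tau\mathcal I\ge\tau I_j\gtrsim1$ and (9) holds. Assume from now on that $I_j=D(S)\le1/(1000\tau)$.

For a row $A$ of $S$, let $Z=A\setminus U$. By (2) and Lemma B.3(b), $d(Z)\le0.107\,(1+v(A))$. If $A$ is not heavy, this gives $1+\hat v(A)\le3(1+v(A))$.

If $A$ contains the heavy item $i$, then $v(Z)\le12\tau+\frac14(1+v(A))$, and hence $1+v(A)\le2(v_i+13\tau)$. Applying (2) to $\{i\}$ gives
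$$d_i\le4D_A\,\hat v_i\,(v_i+13\tau).$$
If $v_i<6\tau$, the right side is at most $0.076\,\hat v_i$. But $\hat v_i>100\tau$ would then force $d_i\ge\hat v_i/2$, a contradiction. Therefore
$$v_i\ge6\tau\quad\text{and}\quad d_i\le13D_A\,v_i\hat v_i\qquad\text{for every }i\in U,\text{ with }A\ni i.\tag{10}$$
In a heavy row we now have $a_A\hat v(Z)\le1$. So rows of both kinds satisfy
$$a_A\hat v(Z)\le3\hat p_A.\tag{11}$$

Let $y$ equal $v$ on $U$ and $u$ off $U$. Then
$$\Delta_j=\underbrace{\Phi^*(v)-\Phi^*(y)}_{(\mathrm i)}+\underbrace{\Phi^*(y)-\Phi(S,y)}_{(\mathrm{ii})}+\underbrace{\Phi(S,y)-\Phi(S,v)}_{(\mathrm{iii})}.$$

*Term (i).* We have $\Phi^*(v)\le\Phi^*(v\vee y)$, where $\vee$ is the coordinatewise maximum. On the segment from $y$ to $v\vee y$, the function $\Phi^*$ is a maximum of finitely many smooth functions. So it is Lipschitz, and almost everywhere its derivative is that of $\Phi(S',\cdot)$ for an optimal $S'$. By (10), Lemma B.3(a) applies along the whole segment, so each partial derivative of that function is at most $3/\tau$. Hence
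$$(\mathrm i)\le\frac3\tau\sum_{i\notin U}(v_i-u_i)^+.$$

*Term (ii).* Let $S^\circ$ be optimal for $y$. By Lemma B.3(b), both $S$ and $S^\circ$ show all of $U$ in distinct rows. For $i\in U$, let $s_i,s_i^\circ\in[0,6\tau]$ be the $u$-weights of the other items in its row, in $S$ and $S^\circ$ respectively. Put
$$g_i(s)=\ln\frac{1+s+v_i}{1+s+\hat v_i}.$$
Since $\Phi(S^\circ,u)\le\Phi(S,u)$, we get $(\mathrm{ii})\le\sum_{i\in U}\big(g_i(s_i^\circ)-g_i(s_i)\big)$. By (10),
$$|g_i'(s)|\le\frac{|v_i-\hat v_i|}{v_i\hat v_i}=\sqrt{\frac{d_i}{v_i\hat v_i}}\Big(\frac1{\sqrt{v_i}}+\frac1{\sqrt{\hat v_i}}\Big)\lesssim\sqrt{D_A/\tau},$$
where $A$ is the row of $S$ containing $i$. The Cauchy–Schwarz inequality and $|U|\le\ell$ give $(\mathrm{ii})\lesssim\sqrt{\tau\ell I_j}$.

*Term (iii).* By concavity, $(\mathrm{iii})\le\sum_{A\in S}a_A(u(Z)-v(Z))$. We split each summand at $\hat v(Z)$. Since $0\le u(Z)-\hat v(Z)\lesssim\tau$, Lemma B.1 gives
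$$\sum_Aa_A(u(Z)-\hat v(Z))\lesssim c_j+\tau I_j.$$
For the other part, use $\hat v_i-v_i\le2\sqrt{\hat v_id_i}$, then (2) and (11):
$$\sum_Aa_A(\hat v(Z)-v(Z))\le2\sum_A\sqrt{a_A\hat v(Z)\cdot a_Ad(Z)}\lesssim\sum_A\sqrt{\hat p_A\,\tau D_A}\le\sqrt{\tau\ell I_j}.$$

Adding the three bounds and applying (8) proves (9).

**Step 5: from logarithms to probabilities.** We have $\sum_j\sqrt{\tau\ell I_j}\le\sqrt{J\tau\ell\mathcal I}\le\ell+J\tau\mathcal I$. So (7) and (9) give
$$\sum_{j=1}^J\min\{1,\Delta_j\}\lesssim J\tau\mathcal I+\ell^2\Gamma .$$
Because $\hat v\le u^j\le(1+1/\ell)\hat v$,
$$\Phi^*(\hat v)\le\Phi(S^j,u^j)\le\Phi(S^j,\hat v)+\frac1\ell\sum_{A\in S^j}\hat p_A\le\Phi(S^j,\hat v)+1 .$$
Thus $Q(S^j,\hat v)\le e\hat q$. By Lemma B.1, the regret of $S^j$ is
$$Q(S^j,v)(1-e^{-\Delta_j})\le2e\hat q\min\{1,\Delta_j\}+4I_j.$$
The regret of a probe $S'$ is at most $2Q(S',\hat v)+4I(S')$. Multiplied by the probe's mass, the first term becomes $2\ell\hat q$, and there are at most $2\ell\Gamma$ probes.

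The total mass-weighted regret is therefore $\lesssim\ell^2\Gamma\hat q+(1+\hat q\tau J)\mathcal I$. Divide by the total mass, which is at least $J$. By Lemma 4.4, $\mathcal I$ divided by the total mass is $\mathbb E_tI(S_t)\lesssim\ell h_t$. Hence
$$r_t\lesssim\frac{\ell^2\Gamma\hat q}J+(1+\hat q\tau J)\,\ell h_t .$$
Finally, $\hat q\tau\le1$ implies $\gamma\le\hat q\tau J\le\gamma+1$. ∎

### B.5 Summing over Rounds

*Proof of Theorem 4.3.* Consider first a round with $\hat q<1/T$. Either $Q(\hat S,v)\le1/T$, or $\Phi(\hat S,v)\le\ell$ and Lemmas B.1 and 4.4 apply. In both cases $r_t\lesssim1/T+\ell h_t$.

Let $\Omega_t$ be the value of $\Omega$ after round $t$, and let $\hat\omega_t=\Omega_t-\Omega_{t-1}$. Then $\sum_{t:\hat\omega_t>0}\hat\omega_t/\sqrt{\Omega_t}\le2\sqrt{\Omega_T}$. Put $R=\sum_tr_t$. On the event $\sum_th_t\le\mathcal E$, Proposition 4.5 and the choice of $\gamma$ give
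$$R\lesssim\sqrt{\mathcal C\,\Omega_T}+\ell\mathcal E.\tag{12}$$

It remains to bound $\Omega_T$. In a round with $\hat q\ge1/T$, we have $\tau\le\min\{\hat q^{-1/K},1+Mv_{\max}\}$. Hence $\hat\omega_t\le\omega(\hat q)\le\hat q$. Lemmas B.1 and 4.4 also give
$$\hat q\le\mathbb E_tQ(S_t,\hat v)\le2q_t+2r_t+\mathcal O(\ell h_t).$$
If $\hat q\le4q_t$, then $\hat\omega_t\le16\,\omega(q_t)$. Otherwise $\hat\omega_t\le\hat q\lesssim r_t+\ell h_t$. Therefore $\Omega_T\lesssim\sum_t\omega(q_t)+R+\ell\mathcal E$.

Substituting in (12) and solving for $R$ yields $R\lesssim\sqrt{\mathcal C\sum_t\omega(q_t)}+\mathcal C$. The complementary event has probability at most $1/T$ and contributes at most 1 to $\mathcal R(T)=\mathbb ER$. Jensen's inequality completes the proof. ∎

## C Proofs of the Lower Bounds

**Reduction to one context.** Use $b'=\min\{b,T\}$ contexts, each for $n=\lfloor T/b'\rfloor$ consecutive rounds. Any leftover rounds reuse a context and have nonnegative regret. Each context independently receives one of at most $N$ weight vectors, and $\mathcal F$ consists of all such assignments. Under this product prior, earlier contexts carry no information about the current one. It therefore suffices to bound the Bayes regret for one context and multiply by $b'$.

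**A testing inequality.** Fix $G\ge2$ disjoint groups of $L$ items, and a base weight vector. Let $\mathbb P_0$ be the law of the $n$ rounds under the base weights. Let $\mathbb P_g$ be the law when the weights in group $g$ are multiplied by $1+\varepsilon$.

Suppose a reached row yields a click in group $g$ with probability $\rho$ under the base weights. The Kullback–Leibler divergence for that row is
$$\ln(1+\varepsilon\rho)-\rho\ln(1+\varepsilon)\le\tfrac12\varepsilon^2\rho(1-\rho).\tag{13}$$
Indeed, the left side vanishes at $\rho=0$ and $\rho=1$, and its second derivative in $\rho$ is at least $-\varepsilon^2$.

Let $Y_g\ge0$ be statistics with $\sum_gY_g\le n$. Pinsker's and Jensen's inequalities give
$$\frac1G\sum_g\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le\frac18\quad\Longrightarrow\quad\frac1G\sum_g\mathbb E_gY_g\le\frac nG+\frac n4\le\frac{3n}4.\tag{14}$$

*Proof of Theorem 5.1.* We use two constructions.

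*A hidden group.* Take $G=\lfloor\Gamma\rfloor$ groups and draw $g$ uniformly. Give every item base weight $w/M$, where $(1+w)^{-K}=q$. Then $q_t\le q$. Put
$$\lambda=\frac{Kw}{1+w}=K(1-q^{1/K})\ge1-q\ge\tfrac12.$$
Let $\eta=q^{1/K}$ if $M=1$ and $\eta=1$ otherwise, so that $\underline\omega=q^2/\eta$. Choose $\varepsilon=\min\{1/\lambda,\ \frac12\sqrt{G/(\eta n)}\}$.

Suppose a fraction $z$ of the displayed items belong to group $g$. By AM–GM, the failure probability is at least $(1+w+w\varepsilon z)^{-K}$, with equality at $z=1$. The regret of the round is thus at least
$$Kw\varepsilon(1-z)(1+w+w\varepsilon)^{-K-1}\ge q\lambda\varepsilon(1-z)e^{-2\lambda\varepsilon}\gtrsim q\lambda\varepsilon(1-z).$$

When $M=1$, every nonzero $\rho$ in (13) satisfies $1-\rho=q^{1/K}$. There is at most one click per round, so for every $M$ the chain rule gives $\sum_g\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le n\varepsilon^2\eta/2\le G/8$. Apply (14), with $Y_g$ the sum of $z$ over the $n$ rounds. The regret for one context is $\gtrsim q\lambda\varepsilon n$. The total is
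$$\gtrsim\min\{qT,\sqrt{\underline\omega\,\Gamma b'T}\}.\tag{15}$$

*A hidden item.* Give one uniformly random item weight $1/q$, and all others weight $1/(2L)$. Until this item is shown, the feedback does not depend on which item it is. So with probability at least $1/2$, it is not shown in the first $\min\{n,\lfloor\Gamma/2\rfloor\}$ rounds. Each of those rounds then has regret at least $e^{-1/2}-q\ge0.1$. The total is
$$\gtrsim\min\{T,\Gamma b\}.\tag{16}$$

If $\Gamma b\ge T$, then (16) proves the theorem. Otherwise $b'=b$. Since $\underline\omega\le q$, we have $\sqrt{\underline\omega\,\Gamma bT}\le qT+\Gamma b$. Hence the larger of (15) and (16) is $\gtrsim\sqrt{\underline\omega\,\Gamma bT}+\Gamma b$. ∎

*Proof of Theorem 5.2.* Give item 1 weight $1/q$, and all other items base weight $1/L$. Form $G=\lfloor(N-1)/L\rfloor\ge\max\{2,\Gamma/2\}$ groups from the other items. Let $\varepsilon=\min\{1,\sqrt{G/(8qn)}\}$. The prior selects the base weights with probability $1/2$, and otherwise raises a uniformly random group. In every case $q_t\le q$.

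A page without item 1 has total weight at most 2, so its regret is at least $e^{-2}-q\gtrsim1$. Let $V$ be the number of rounds without item 1. If $\mathbb E_0V\ge qn$, the Bayes regret is $\gtrsim qn$. Assume therefore that $\mathbb E_0V<qn$.

When item 1 is in the first row, each other displayed item is clicked with probability at most $q/L$ under the base weights. By (13) and the chain rule,
$$\sum_g\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le\tfrac12\varepsilon^2(qn+\mathbb E_0V)\le G/8.$$

In a round with item 1, let $z$ be the fraction of the slots in rows $2,\dots,K$ occupied by group $g$. Under $\mathbb P_g$, the failure probability is at least
$$a\Big(1+\frac{1+\varepsilon z}K\Big)^{-(K-1)},\qquad\text{where }a=\frac1{1+1/q+(M-1)(1+\varepsilon)/L}\ge\frac q2 .$$
The value at $z=1$ is attained by filling every slot other than that of item 1 from group $g$. The regret of the round is therefore $\gtrsim q\varepsilon(1-z)$. This also holds in rounds without item 1, if we set $z=0$ there.

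By (14), the Bayes regret for one context is $\gtrsim q\varepsilon n\gtrsim\min\{qn,\sqrt{q\Gamma n}\}$. Multiplying by $b'$ proves the claim. If $b>T$, then $n=1$ and the product is $qT$, which also suffices. ∎

## D Limitations

For $M\ge2$ and $K<\ln T$, our upper and lower bounds can differ by a factor $q^{-1/(2K)}$, and we do not determine the exact exponent there. Choices within a row reveal relative weights, and our analysis does not use all of that information.

The algorithm needs an exact optimization oracle, which amounts to sorting when $K=1$ or $M=1$ but is NP-hard to implement in general. The regret bound grows with $N/(KM)$ even for linear utilities. We give no numerical experiments.

Finally, the results use two features of the model of [7]: all clicks have equal value, and users continue until they click or reach the end of the page. Both are needed for reordering to be free.
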